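# Quickest Change Detection under Transient Dynamics with Several Time Scales: Universal Thresholds and the Limits of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is considered for a system that passes through $L$ post-change phases of unknown durations. For fixed densities, algorithms of the dynamic CuSum (D-CuSum) type are known to need a threshold of about $\log\gamma$ for an average run length $\gamma$, and to match, to first order, a rule that knows the durations. It is asked whether these conclusions hold uniformly over the densities, as is needed when short, strong phases alternate with long, faint ones. Neither does. The smallest D-CuSum threshold valid for all densities is shown to be $\lceil L/2\rceil\log\gamma+O(1)$ for odd $L$, with an additional $\log\log\gamma$ for even $L$. The optimal delay under Lorden's and Pollak's criteria is then characterized when the durations grow like different powers of $\gamma$. It is governed by a tree built from the durations and is attained by one recursive algorithm. Unknown durations leave the detection boundary unchanged exactly when no phase is polynomially longer than both an earlier and a later phase. Otherwise they can increase the optimal delay by a power of $\gamma$.

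## 1 Introduction

In quickest change detection (QCD), the distribution of a stream of observations changes at an unknown time. An alarm is to be raised soon afterwards, subject to a lower bound $\gamma$ on the average run length (ARL) to false alarm. Zou, Fellouris and Veeravalli [1] studied changes with transient dynamics, in which the density moves from $f_0$ through $f_1,\dots,f_{L-1}$ to a persistent density $f_L$, spending an unknown time in each phase. They proved that a weighted D-CuSum algorithm, and under a regeneration condition the D-CuSum algorithm itself, needs a threshold $b\sim\log\gamma$ and is first-order optimal whatever the durations are.

In that analysis the densities are fixed as $\gamma\to\infty$, so everything of relevance happens within $O(\log\gamma)$ samples. A fault may, however, produce a short burst, then a long period in which it is barely visible, and then another burst. Results for fixed densities describe such a case only if they hold uniformly over the densities. In this paper we ask whether they do, and we find what replaces them.

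### 1.1 Related Work

The D-CuSum algorithm was introduced in [2], and a Bayesian rule for geometric durations in [3]. The ARL bound in [1, Proposition 1] gives the threshold $\log\gamma+(L+1)\log\log\gamma+O(1)$, with a constant that depends on the tail of the regeneration time. For $L=1$, the threshold $\log\gamma$ is valid for all densities [4]. Baron and Malov [5] study the exponential moment of the ordinary CuSum through Spitzer's identity [6] and bound it by a total variation distance. Our Lemma 1 is a Hellinger version of their bound.

General non-stationary post-change models are treated in [7, 8, 9]. In the regimes considered there, the optimal delay is the time at which the accumulated Kullback–Leibler (KL) divergence reaches $\log\gamma$. This description fails in our setting.

In the fixed-sample detection of one interval of length $n$ among $T$ observations, the information required is $\log(T/n)$ [10, 11]. Chan and Walther [11] show that a suitably weighted average of likelihood ratios attains this boundary at all scales. Polynomially many intervals at random locations are considered in [12]. Our cost function extends $\log(T/n)$ to consecutive phases of different lengths, whose locations constrain one another. We borrow the averaging idea from [11], the truncated second moment method from minimax testing [13], and the tilting argument for error exponents from [14, 15].

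### 1.2 Main Contributions

Our first contribution is an explicit D-CuSum threshold that is valid for all densities, with no regeneration or moment condition (Theorem 1). We deduce that the smallest threshold that does not depend on the densities is
$$\lceil L/2\rceil\log\gamma+\mathbb 1_{\{L\text{ even}\}}\log\log\gamma+O(1)$$
(Theorem 2). Thus $b\sim\log\gamma$ is uniformly sufficient only for $L\le2$.

Our second contribution concerns all stopping rules. We assign a cost to each set of phases and show that a change becomes detectable when the information in *some* set exceeds its cost. We also find the optimal exponent of the probability of missing the change (Theorems 3 and 4). A recursive rule that does not use the durations attains both.

Our third contribution is the resulting optimal worst-case average detection delay (WADD), with and without knowledge of the durations (Theorem 5). With four phases, the two delays can differ by a power of $\gamma$.

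### 1.3 Paper Organization

Section 2 gives the model and Section 3 the algorithms. False alarms are treated in Section 4 and delays in Section 5. Section 6 contains Gaussian examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Model

The observations $X_1,X_2,\dots$ are independent and generate the filtration $(\mathcal F_k)$. Before the change-point $v$ their density is $f_0$. From time $v$ on there are $d_1$ samples from $f_1$, then $d_2$ samples from $f_2$, and so on, and $f_L$ persists. The densities are known, with $f_i\ll f_0$. The change-point and the positive integers $\mathbf d=(d_1,\dots,d_{L-1})$ are deterministic and unknown. The number $L$ is fixed, but *the densities may depend on $\gamma$*.

Write $\mathbb P_v^{\mathbf d}$ for this law, $\mathbb P_\infty$ for the law with no change, and $\mathcal C_\gamma=\{\tau:\mathbb E_\infty\tau\ge\gamma\}$. The WADDs of Pollak [16] and Lorden [4] are
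$$J_{\rm P}^{\mathbf d}(\tau)=\sup_v\mathbb E_v^{\mathbf d}[\tau-v\mid\tau\ge v]\ \le\ J_{\rm L}^{\mathbf d}(\tau)=\sup_v\operatorname{ess\,sup}\mathbb E_v^{\mathbf d}[(\tau-v)^+\mid\mathcal F_{v-1}].$$

Put $\ell=\log\gamma$. For a vector $\mathbf n$ of positive integers, let $\mathcal D(\mathbf n)$ be the set of integer vectors $\mathbf n'$ with $n_i\le n_i'\le(1+1/\ell)n_i$ for all $i$. With $J$ denoting either criterion, we compare
$$J^\circ=\inf_{\tau\in\mathcal C_\gamma}J^{\mathbf d}(\tau)\qquad\text{and}\qquad J^*=\inf_{\tau\in\mathcal C_\gamma}\ \max_{\mathbf d'\in\mathcal D(\mathbf d)}J^{\mathbf d'}(\tau).$$
The first is the optimal delay when the durations are known. The second is the optimal delay when they are known up to a vanishing relative error. Any rule that adapts to the durations is subject to $J^*$.

### 2.1 Notation

We set $Z_i=\log(f_i/f_0)$ and
$$I_i=D(f_i\|f_0),\qquad H_i=1-\int\sqrt{f_0f_i},\qquad\Lambda_i(j,k]=\prod_{t=j+1}^k\frac{f_i(X_t)}{f_0(X_t)},$$
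where $D$ is the KL divergence. For $0<s\le1$, let
$$\psi_i(s)=\log\int f_0^{1-s}f_i^s,\qquad f_{i,s}=f_0^{1-s}f_i^se^{-\psi_i(s)},$$
and let $\psi_i(0)=0$ and $f_{i,0}=f_0$. A *run* of a set of integers is a maximal block of consecutive elements.

## 3 The Algorithms

### 3.1 D-CuSum

The D-CuSum statistic and stopping time [1, 2] are
$$\widehat W[k]=\max_{0\le j_1\le\dots\le j_L\le j_{L+1}=k}\ \sum_{i=1}^L\log\Lambda_i(j_i,j_{i+1}],\qquad\widehat\tau(b)=\inf\{k\ge1:\widehat W[k]>b\}.\tag{1}$$

### 3.2 Multiscale Dynamic Shiryaev–Roberts

The second algorithm averages over time scales and over the tilted densities $f_{i,s}$. Let $q=\lceil\log_2(2\gamma)\rceil$. A *state* is a triple $x=(i,s,\rho)$ with
$$1\le i\le L,\qquad s\in\{0,1/q,\dots,1\},\qquad\rho\in\{2^{-1},\dots,2^{-q}\}.$$
There are $N=Lq(q+1)$ states, and $\rho_y$ denotes the last coordinate of a state $y$. Starting from $R_0(x)=0$, compute
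$$R_k(x)=\frac{f_{i,s}(X_k)}{f_0(X_k)}\Big[(1-\rho)R_{k-1}(x)+\frac1N\Big(1+\sum_y\rho_yR_{k-1}(y)\Big)\Big].\tag{2}$$
Put $R_k=\sum_xR_k(x)$ and $\bar\tau=\inf\{k:R_k\ge\gamma\}$. Like the rule in [3], this is a hidden Markov recursion. One update takes $O(L\log^2\gamma)$ operations.

Expanding (2) writes $R_k$ as a weighted sum of likelihood ratios over *histories*. A history divides some interval $[j,k]$ into consecutive segments and assigns a state to each. Its weight is a product over the segments. A segment of length $t$ contributes $N^{-1}(1-\rho)^{t-1}\rho$, with the final factor $\rho$ omitted for the last segment.

## 4 Bounds on the ARL

### 4.1 D-CuSum

Let $a_i=\log(1+\gamma H_i)$, so that $a_0=0$, and define
$$B(\gamma)=\sum_{i=1}^L\Big[(a_i-a_{i-1})^++\log\big(1+\min\{a_{i-1},a_i\}\big)\Big].\tag{3}$$

**Theorem 1.** *There is a constant $C_L$, depending only on $L$, such that for all densities and all $\gamma\ge1$,*
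$$b\ge B(\gamma)+C_L\quad\Longrightarrow\quad\mathbb E_\infty\widehat\tau(b)\ge\gamma.$$

*Proof.* See Appendix A. ∎

For fixed densities different from $f_0$, the threshold is $\log\gamma+(L-1)\log\log\gamma+O(1)$. In general, its leading term is the total ascent of the sequence $a_0,\dots,a_L$. A faint phase placed between two strong ones therefore raises the threshold. Corollary 2 shows that this leading term is exact for regular families. The next theorem shows that the worst case of (3) is exact up to a constant.

**Theorem 2.** *Let $b_L(\gamma)$ be the infimum of the thresholds $b$ such that $\widehat\tau(b)\in\mathcal C_\gamma$ for all $f_0,\dots,f_L$ with $0<I_i<\infty$. As $\gamma\to\infty$,*
$$b_L(\gamma)=\lceil L/2\rceil\log\gamma+\mathbb 1_{\{L\text{ even}\}}\log\log\gamma+O(1).$$

*Proof.* See Appendix B. ∎

For example, with three phases and the customary threshold $\log\gamma$, the ARL can be of order $\sqrt\gamma$, and it cannot be of smaller order.

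### 4.2 Multiscale Dynamic Shiryaev–Roberts

**Proposition 1.** *For all densities, $\bar\tau\in\mathcal C_\gamma$.*

*Proof.* By (2), $R_k-k$ is a $\mathbb P_\infty$-martingale. Hence $\gamma\,\mathbb P_\infty(\bar\tau\le k)\le\mathbb E_\infty R_{\bar\tau\wedge k}\le\mathbb E_\infty\bar\tau$. If the right side is finite, let $k\to\infty$. ∎

## 5 Asymptotic Analysis

In this section $\gamma\to\infty$. We assume that the densities are mutually absolutely continuous and that, for a constant $K\ge2$,
$$I_i\le K,\qquad\psi_i''(s)=\operatorname{Var}_{f_{i,s}}(Z_i)\le KI_i\qquad(1\le i\le L,\ 0\le s\le1).\tag{4}$$
This holds, for example, for Gaussian mean shifts of bounded size. A transient phase may be arbitrarily faint, or even equal to $f_0$.

A *prefix* $\mathbf n=(n_1,\dots,n_h)$, with $h\le L$ and $n_i\ge1$, describes the first $|\mathbf n|=\sum n_i$ samples after the change, of which $n_i$ come from phase $i$. It is *admissible* if $\sum n_iI_i\le K\ell$ and $|\mathbf n|\le\gamma^{1-1/K}$. The probabilities of missing it are
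$$M_{\rm P}(\tau;\mathbf n)=\sup_v\mathbb P_v^{\mathbf n}(\tau\ge v+|\mathbf n|\mid\tau\ge v),\qquad M_{\rm L}(\tau;\mathbf n)=\sup_v\operatorname{ess\,sup}\mathbb P_v^{\mathbf n}(\tau\ge v+|\mathbf n|\mid\mathcal F_{v-1}).$$

Throughout, $S=\{i_1<\dots<i_p\}$ denotes a nonempty set of phases. Its *costs*, for unknown and for known durations, are
$$\Phi(S)=\log\frac\gamma{n_{i_1}}+\sum_{r=2}^p\log\frac{\max\{n_j:i_{r-1}\le j\le i_r\}}{n_{i_r}},\qquad\Phi^\circ(S)=\log\frac\gamma{\min_{i\in S}n_i}.\tag{5}$$
With $U_i(s)=D(f_{i,s}\|f_0)$ and $V_i(s)=D(f_{i,s}\|f_i)$, define
$$\mathcal E(\mathbf n)=\min\Big\{\sum_{i=1}^hn_iV_i(s_i):\ s\in[0,1]^h,\ \sum_{i\in S}n_iU_i(s_i)\le\Phi(S)\text{ for all }S\Big\}.\tag{6}$$
Define $\mathcal E^\circ$ in the same way from $\Phi^\circ$. Both are zero for the empty prefix. The error terms in Theorems 3 and 4 are uniform over the densities satisfying (4), the admissible prefixes and the stopping rules.

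### 5.1 Asymptotic Universal Lower Bound

**Theorem 3.** *For every admissible $\mathbf n$ and every $\tau\in\mathcal C_\gamma$,*
$$\max_{\mathbf n'\in\mathcal D(\mathbf n)}M_{\rm P}(\tau;\mathbf n')\ge e^{-\mathcal E(\mathbf n)-o(\ell)}.$$
*If, for a fixed $\epsilon>0$, we have $\sum_{i\in S}n_iI_i\le\Phi(S)-\epsilon\ell$ for all $S$, then the left side tends to one. Both statements hold for $M_{\rm P}(\tau;\mathbf n)$ itself when $\Phi,\mathcal E$ are replaced by $\Phi^\circ,\mathcal E^\circ$.*

*Proof.* See Appendix D. ∎

### 5.2 Asymptotic Upper Bounds

**Theorem 4.** *For every admissible $\mathbf n$,*
$$M_{\rm L}(\bar\tau;\mathbf n)\le e^{-\mathcal E(\mathbf n)+o(\ell)}.$$
*Given any $L$ admissible prefixes, there is a rule $\tau^\circ\in\mathcal C_\gamma$, depending on them, that satisfies this bound at each of them with $\mathcal E^\circ$ in place of $\mathcal E$.*

*Proof.* See Appendix E. ∎

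If $\sum_{i\in S}n_iI_i\ge\Phi(S)+\epsilon\ell$ for some $S$, then $\mathcal E(\mathbf n)$ is of order $\ell$ (Lemma 3), and the miss probability of $\bar\tau$ tends to zero. Theorems 3 and 4 thus identify a sharp detection boundary.

### 5.3 Asymptotic Optimality

Assume $I_L>0$, and write $d_L=\lceil\ell/I_L\rceil$ for the time scale of the persistent phase. Suppose that
$$\frac{\log d_i}{\ell}\to\alpha_i\in[0,1)\quad(i\le L),\qquad\frac{d_iI_i}{\ell}\to c_i\in[0,\infty)\quad(i<L),\tag{7}$$
and set $c_L=\infty$. After division by $\ell$, the costs (5) of the vector $(d_1,\dots,d_L)$ converge to
$$\kappa(S)=1-\alpha_{i_1}+\sum_{r=2}^p\Big(\max_{i_{r-1}\le j\le i_r}\alpha_j-\alpha_{i_r}\Big),\qquad\kappa^\circ(S)=1-\min_{i\in S}\alpha_i.$$
Define
$$x_j=\min_{S:\,\max S=j}\Big\{\kappa(S)-\sum_{i\in S,\,i<j}c_i\Big\},\qquad h=\min\{j:x_j\le c_j\},\qquad n^*=\sum_{i<h}d_i+\frac{x_h\ell}{I_h}.$$
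Here $x_j\ell$ is the information still needed on entering phase $j$, and $n^*$ is the time at which the detection boundary is reached.

**Theorem 5.** *Assume (4) and (7). The following hold under both Lorden's and Pollak's criteria.*

*(i) We have*
$$\log J^*=\max_{1\le j\le L}\big\{\log d_j-\mathcal E(d_1,\dots,d_{j-1})\big\}+o(\log\gamma).\tag{8}$$

*(ii) Suppose that $x_h<c_h$ and that, for some $\delta>0$, each term with $j>h$ in (8) is eventually at most $\log n^*-\delta\ell$. Then $J^*\sim n^*$. The second condition follows from the first if $\alpha_j\le\max_{i\le h}\alpha_i$ for all $j>h$.*

*The rule $\bar\tau$ attains both (i) and (ii). The same statements about the optimal delay hold for $J^\circ$ when $\kappa,\mathcal E$ are replaced by $\kappa^\circ,\mathcal E^\circ$.*

*Proof.* See Appendix F. ∎

For fixed densities with $I_i>0$, all $\alpha_i$ vanish and $\kappa=\kappa^\circ=1$. Then $n^*$ is the delay found in [1, Theorem 7].

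The function $\kappa$ has a geometric form:
$$\kappa(S)=\int_0^1\#\big\{\text{runs of }\{j:\alpha_j\le y\}\text{ that meet }S\big\}\,dy.\tag{9}$$
Indeed, the $r$-th term in its definition is the measure of the levels $y$ at which $i_r$ is the first element of $S$ in its run. As $y$ increases, the runs merge and form a tree. The cost $\kappa(S)$ is the total length of the branches that join $S$ to the root at $y=1$. The cost $\kappa^\circ(S)$ is the length of the longest single path from $S$ to the root.

The heuristic explanation is that a detector must pay to locate every phase that it uses. The first such phase has about $\gamma/n_{i_1}$ distinguishable positions. A short phase that follows a long one must be searched for again, because a small relative error in the long duration displaces it completely. With known durations, one search locates all the phases. The terms with $j>h$ in (8) account for the rare event that the early phases are missed and a long wait follows.

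**Corollary 1.** *We have $\kappa^\circ\le\kappa\le\lceil L/2\rceil\kappa^\circ$. The regions of undetectable information vectors,*
$$\Big\{c\in[0,\infty)^L:\sum_{i\in S}c_i<\kappa(S)\text{ for all }S\Big\}$$
*and its analogue for $\kappa^\circ$, coincide if and only if there are no $i<j<k$ with $\alpha_j>\max\{\alpha_i,\alpha_k\}$.*

*Proof.* The integrand in (9) is at most $\lceil L/2\rceil$, and it is positive on a set of measure $\kappa^\circ(S)$. If there is no such triple, each level has at most one run, so $\kappa=\kappa^\circ$.

Otherwise $\kappa(\{i,k\})>\kappa^\circ(\{i,k\})$. Take $c_i=(1-\epsilon)\kappa(\{i\})$, $c_i+c_k=(1-\epsilon)\kappa(\{i,k\})$, and all other coordinates zero. By (9), $\kappa$ is monotone and subadditive, so this vector lies in the first region. For small $\epsilon$ it lies outside the second. ∎

**Corollary 2.** *Assume (4) and $I_i=\gamma^{-\alpha_i+o(1)}$ with $\alpha_i\in[0,1)$ for all $i$. The infimum of the thresholds $b$ with $\widehat\tau(b)\in\mathcal C_\gamma$ is asymptotic to $B(\gamma)\sim\kappa(\{1,\dots,L\})\log\gamma$.*

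*Proof.* See Appendix G. ∎

The threshold of the D-CuSum algorithm therefore pays for the whole tree, whichever phases are needed for detection.

## 6 Examples

Let $f_0=\mathcal N(0,1)$ and $f_i=\mathcal N(\sqrt{2I_i},1)$. Then $U_i(s)=s^2I_i$ and $V_i(s)=(1-s)^2I_i$.

**Example 1 (loss of the D-CuSum algorithm).** Fix $0<a<1$ and $L\ge3$. Let $I_i=1$ for odd $i$ and $I_i=\gamma^{-a}$ for even $i$. Take $c_1=L+4$ and $c_i=1$ for $1<i<L$. The constraint $S=\{1\}$ shows that both exponents of $(d_1,\dots,d_{j-1})$ eventually exceed $\ell$ for $j>1$. Theorem 5(ii) gives $J^*\sim J^\circ\sim\ell$.

When $v=1$ and $k\le d_1$, each likelihood ratio in (1), divided by $\Lambda_1(0,k]$, has mean one. There are $\ell^{O(1)}$ of them. By Markov's inequality, with probability tending to one, $\widehat W[k]\le\log\Lambda_1(0,k]+O(\log\ell)$ for all $k\le d_1$. By Corollary 2 and the law of large numbers, every D-CuSum rule in $\mathcal C_\gamma$ has delay at least
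$$\big(1+(\lceil L/2\rceil-1)a-o(1)\big)\,\ell.$$

**Example 2 (loss of every algorithm).** Use the same densities with $L=4$ and $a<1/2$. Let $d_1=d_3\sim a\ell$ and $d_2\sim\gamma^a$. Then $\alpha=(0,a,0,a)$ and $(c_1,c_2,c_3)=(a,0,a)$. Theorem 5(ii) gives
$$J^*\sim(1-a)\gamma^a\log\gamma,\qquad J^\circ\sim(1-2a)\gamma^a\log\gamma.$$
The ratio is unbounded as $a$ approaches $1/2$.

**Example 3 (a polynomial loss).** Let $L=4$, $I_1=I_3=1$, $d_1=d_3\sim\frac{25}{32}\ell$, $d_2\sim1/I_2=\gamma^{9/16}$ and $I_4=\gamma^{-5/8}$. Since $c_1+c_3=25/16=\kappa(\{1,3\})$, we have $\mathcal E(d_1,d_2,d_3)=o(\ell)$. In contrast, $\mathcal E^\circ(d_1,d_2,d_3)\sim(5/4-1)^2\ell$. By (8),
$$J^*=\gamma^{5/8+o(1)},\qquad J^\circ=\gamma^{9/16+o(1)}.$$

## 7 Conclusions

When the phases have different time scales, unknown durations have a first-order effect on both the D-CuSum threshold and the best achievable delay. One tree describes both effects, and the recursion (2) attains the optimal delay without knowledge of the durations.

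We have not optimized $C_L$, so Theorem 1 does not replace numerical calibration at moderate $\gamma$. When rare misses dominate the delay, and in the boundary cases excluded from Theorem 5(ii), we have determined only the exponent of the delay. Sharper asymptotics in those cases remain open.

## Appendix

### A Proof of Theorem 1

All probabilities in this appendix are under $\mathbb P_\infty$.

**Lemma 1.** *For all $n\ge1$, $\ \mu_i(n):=\mathbb E\max_{0\le j\le n}\Lambda_i(j,n]\le e^6(1+nH_i)$.*

*Proof.* Spitzer's identity [6] (see [5, (2.4)]) states that a random walk with $S_0=0$ and $\mathbb Ee^{S_1}<\infty$ satisfies, as an identity of power series,
$$\sum_{n\ge0}z^n\,\mathbb Ee^{\max_{k\le n}S_k}=\exp\sum_{k\ge1}\frac{z^k}k\,\mathbb Ee^{S_k^+}.$$
It extends to steps that may equal $-\infty$ by truncation and dominated convergence in each coefficient.

Apply it to $S_k=\log\Lambda_i(0,k]$. By time reversal, the coefficients on the left are $\mu_i(n)$, with $\mu_i(0)=1$, and they are nondecreasing. Also $\mathbb Ee^{S_k^+}=1+t_k$, where $t_k$ is the total variation distance between the $k$-fold products of $f_0$ and $f_i$. It satisfies
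$$t_k\le\sqrt{1-(1-H_i)^{2k}}\le\sqrt{2kH_i}.$$
Taking $z=e^{-1/n}$ gives
$$e^{-1}\mu_i(n)\le(1-z)\sum_{k\ge0}z^k\mu_i(k)=\exp\sum_{k\ge1}\frac{e^{-k/n}t_k}k.$$
Put $g=H_i+1/n$. The ranges $k\le1/g$, $1/g<k\le n$ and $k>n$ contribute at most $2\sqrt2$, $1+\log(ng)$ and $1$ to the last sum. ∎

Let $T=\lceil2\gamma\rceil$ and $u_i=1+\gamma H_i$. An *$i$-mixture* is a process
$$Y(k)=\sum_{j=0}^k\xi(j)\Lambda_i(j,k],$$
where $\xi(j)\ge0$ is $\mathcal F_j$-measurable and vanishes for $j>T$. Its *mass* is $\sum_j\xi(j)$. Sums of $i$-mixtures are $i$-mixtures. A mixture of finite expected mass is a submartingale, so Doob's inequality gives
$$\mathbb P\Big(\max_{k\le T}Y(k)>y\Big)\le\mathbb E[\text{mass}]/y.\tag{10}$$

**Lemma 2.** *Let $0<\epsilon<1$, $u=\min\{u_{i-1},u_i\}$ and $F_i=(u_i/u)(1+\log u)$. Let $Y$ be an $(i-1)$-mixture with mass at most a constant $A$. There is an $i$-mixture $Y'$ with mass at most $C_\epsilon F_iA$ such that, with probability at least $1-2\epsilon$, $Y'(k)\ge Y(k)$ for all $k\le T$. The constant $C_\epsilon$ depends only on $\epsilon$.*

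*Proof.* We may take $A=1$. Below, $C$ denotes absolute constants.

*Step 1: covering the times at which $Y$ is large.* Let $n=\min\{T,\lceil2/H_{i-1}\rceil\}$, with $2/0=\infty$. Then $n\le6\gamma/u_{i-1}$. Fix $\lambda>0$. Let $\sigma_1$ be the first $k\le T$ with $Y(k)>\lambda$, and let $\sigma_{t+1}$ be the first such $k$ after $\sigma_t+n$. Let $N_\lambda$ be the number of these times. We claim that
$$\mathbb EN_\lambda\le2/\lambda.\tag{11}$$
If $n=T$, then $N_\lambda\le1$ and (10) applies.

Otherwise $(1-H_{i-1})^n\le e^{-2}$. Define $\varphi(y)=y$ for $y\le1$ and $\varphi(y)=2\sqrt y-1$ for $y\ge1$. This function is concave and 1-Lipschitz. It satisfies $\varphi(y)\le2\sqrt y$ everywhere and $\varphi(y)\ge\sqrt y$ for $y\ge1$. By Jensen's inequality and the Lipschitz property,
$$\Psi(k)=\varphi\big(Y(k)/\lambda\big)+\frac1\lambda\Big(1-\sum_{j\le k}\xi(j)\Big)$$
is a nonnegative supermartingale with $\Psi(0)\le1/\lambda$.

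Let $\sigma=\sigma_t$ and $y=Y(\sigma)/\lambda>1$. We have
$$Y(\sigma+n)=Y(\sigma)\Lambda_{i-1}(\sigma,\sigma+n]+\sum_{\sigma<j\le\sigma+n}\xi(j)\Lambda_{i-1}(j,\sigma+n].$$
In conditional mean, the contribution of the last sum to $\Psi$ is offset by the decrease in the second term of $\Psi$. Hence
$$\mathbb E[\Psi(\sigma+n)-\Psi(\sigma)\mid\mathcal F_\sigma]\le2\sqrt y\,(1-H_{i-1})^n-\sqrt y\le-\tfrac12.$$
Optional sampling over the disjoint intervals $[\sigma_t,\sigma_t+n]$ proves (11).

*Step 2: dominating a constant on an interval.* For a stopping time $\sigma$ and $r\ge1$, let $G_{\sigma,r}(k)=0$ for $k<\sigma$, and let
$$G_{\sigma,r}(k)=\max_{\sigma\le j\le\min\{k,\sigma+r\}}\Lambda_i(j,k]\qquad(k\ge\sigma).$$
On $[0,T]$ this is an $i$-mixture. Its coefficients are $\xi(\sigma)=1$ and $\xi(k)=(1-G_{\sigma,r}(k-1)\Lambda_i(k-1,k])^+$ for $\sigma<k\le\sigma+r$. It is at least one on $[\sigma,\sigma+r]$, and its expected mass given $\mathcal F_\sigma$ is at most $\mu_i(r)$.

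*Step 3: summing over levels.* Use the levels $\lambda=2^j/u<1/\epsilon$, $j\ge0$. There are at most $1+\log_2(u/\epsilon)$ of them. Set
$$Y'=\frac1uG_{0,T}+\sum_\lambda2\lambda\sum_{t\le N_\lambda}G_{\sigma_t(\lambda),n}.$$
By (10), $\max_{k\le T}Y(k)\le1/\epsilon$ with probability at least $1-\epsilon$. On this event, each $k\le T$ has either $Y(k)\le1/u$, or $\lambda<Y(k)\le2\lambda$ for some level $\lambda$. In the second case $k$ lies in one of the intervals of that level. In both cases $Y'(k)\ge Y(k)$.

By Lemma 1, the first term of $Y'$ has expected mass at most $Cu_i/u$. By (11) and Lemma 1, each level contributes at most
$$4\mu_i(n)\le C(1+u_i/u_{i-1})\le2Cu_i/u.$$
The expected mass of $Y'$ is therefore at most $C'_\epsilon F_i$. Set its coefficients to zero from the first time at which their sum would exceed $C'_\epsilon F_i/\epsilon$. By Markov's inequality, this alters $Y'$ with probability at most $\epsilon$. ∎

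To prove the theorem, define $\Omega_0\equiv1$ and $\Omega_i(k)=\max_{j\le k}\Omega_{i-1}(j)\Lambda_i(j,k]$. Then $\Omega_L=e^{\widehat W}$. Every $i$-mixture satisfies $Y'(k)\ge Y'(j)\Lambda_i(j,k]$ for $j\le k$. Thus, if it dominates $\Omega_{i-1}$ on $[0,T]$, it also dominates $\Omega_i$.

The constant $1$ is a $0$-mixture of mass one. Apply Lemma 2 for $i=1,\dots,L$ with $\epsilon=1/(8L)$. With probability at least $3/4$, $\Omega_L$ is dominated on $[0,T]$ by an $L$-mixture whose mass is at most $C_\epsilon^L\prod_iF_i=C_\epsilon^Le^{B(\gamma)}$. Take $C_L=\log(4C_\epsilon^L)$. Then (10) gives $\mathbb P(\widehat\tau(b)\le T)\le1/2$, and so $\mathbb E\widehat\tau(b)\ge T/2\ge\gamma$. ∎

### B Proof of Theorem 2

Let $m=\lceil L/2\rceil$.

*Upper bound.* Put $A=\log(1+\gamma)$ and $w_i=\min\{a_{i-1},a_i\}$. For $0\le y\le A$, let $r(y)$ be the number of runs of $\{i:a_i>y\}$, and let $p(y)=\#\{i:w_i>y\}$. Then
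$$\sum_i(a_i-a_{i-1})^+=\int_0^Ar(y)\,dy,\qquad\sum_iw_i=\int_0^Ap(y)\,dy.$$
The runs contain $r+p$ indices and are separated by at least $r-1$ others. Hence $2r+p-1\le L$.

If $L$ is odd, then $r\le m-p/2$, and
$$B(\gamma)\le mA+\sum_i\big[\log(1+w_i)-w_i/2\big]\le mA+L.$$
If $L$ is even, then $r\le m-(p-1)^+/2$. Since $\int(p-1)^+dy=\sum_iw_i-\max_iw_i$, the same calculation applies to all but the largest $w_i$. This gives $B(\gamma)\le mA+\log(1+A)+L$. Now apply Theorem 1.

*Lower bound.* Let $f_0$ be a fair coin and $T=\lfloor\gamma/3\rfloor$. For odd $i$, let $f_i$ always give heads. For even $i<L$, let $f_i$ be a coin with a nonzero bias so small that $|Z_i|\le1/T$. If $L$ is even, let $f_L$ always give tails. Put
$$n=\lfloor\log_2(\gamma/(16m))\rfloor,\qquad n'=n+\lfloor\log_2n\rfloor.$$

Wait successively for $m$ patterns, each time using only new tosses. Each pattern consists of $n$ consecutive heads, with one exception. If $L$ is even, the last pattern is a run of heads followed by a run of tails, of total length at least $n'$.

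The mean wait for $n$ heads is less than $2^{n+1}$. For the exceptional pattern, the lengths of successive pairs of runs are i.i.d. with mean $4$, and each is at least $n'$ with probability $n'2^{1-n'}$. By Wald's identity, the mean wait is at most $1+2^{n'+1}/n'\le1+2^{n+1}$.

The total wait has mean at most $\gamma/8+1$. For large $\gamma$ it is therefore at most $T$ with probability at least $1/2$. In that case, assign the patterns to the deterministic phases in (1) and the gaps to the faint phases. This gives
$$\max_{k\le T}\widehat W[k]\ge\beta:=\big(mn+\mathbb 1_{\{L\text{ even}\}}\lfloor\log_2n\rfloor\big)\log2-1.$$
The argument applies independently to successive blocks of length $T$. Thus $\mathbb E_\infty\widehat\tau(b)\le2T<\gamma$ for all $b<\beta$, and $b_L(\gamma)\ge\beta$. ∎

### C A Lemma on the Exponent

We have $U_i=s\psi_i'-\psi_i$ and $V_i=(s-1)\psi_i'-\psi_i$. Hence
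$$U_i(s)=\int_0^st\psi_i''(t)\,dt,\qquad V_i(s)=\int_s^1(1-t)\psi_i''(t)\,dt.$$
By (4), both functions are $KI_i$-Lipschitz, $U_i\le I_i$, and $V_i\le KI_i$.

**Lemma 3.** *Let $\mathbf n$ be admissible and $0<\epsilon<1/K$. The following hold for $(\Phi,\mathcal E)$ and for $(\Phi^\circ,\mathcal E^\circ)$.*

*(a) Changing each constraint in (6) by at most $\epsilon\ell$ changes the minimum by $O(\sqrt\epsilon\,\ell)$.*

*(b) If $\sum_{i\in S}n_iI_i\ge\Phi(S)+\epsilon\ell$ for some $S$, then $\mathcal E(\mathbf n)\ge\epsilon^2\ell/(4K^2)$.*

*Proof.* (a) Put $\eta=K\epsilon$. Given $s_i$, choose $s_i'\le s_i$ with $U_i(s_i')=(1-\eta)U_i(s_i)$. Splitting the integral at $\sqrt\eta$ gives
$$V_i(s_i')-V_i(s_i)\le\sqrt\eta\,KI_i+\eta^{-1/2}\big(U_i(s_i)-U_i(s_i')\big)\le(K+1)\sqrt\eta\,I_i.$$
Every cost is at least $\ell/K$. Thus $s\mapsto s'$ maps points feasible for $\Phi+\epsilon\ell$ to points feasible for $\Phi$, and points feasible for $\Phi$ to points feasible for $\Phi-\epsilon\ell$.

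(b) For $0<\eta<1$, splitting at $1-\eta$ gives $I_i-U_i(s)\le\eta KI_i+V_i(s)/\eta$. Multiply by $n_i$ and sum over $S$ at a minimizer of (6). This gives $\epsilon\ell\le\eta K^2\ell+\mathcal E(\mathbf n)/\eta$. Take $\eta=\epsilon/(2K^2)$. ∎

### D Proof of Theorem 3

We may assume $\mathbb E_\infty\tau<\infty$. Otherwise, truncate $\tau$ at a large constant, which keeps it in $\mathcal C_\gamma$ and does not increase $M_{\rm P}$.

Fix a small $\epsilon>0$ and a vector $s$ such that
$$\sum_{i\in S}n_iU_i(s_i)\le\Phi(S)-\epsilon\ell\quad\text{for all }S.\tag{12}$$
Write $g_i=f_{i,s_i}$ and $\mathcal D=\mathcal D(\mathbf n)$. For $\theta=(v,\mathbf n')$ with $\mathbf n'\in\mathcal D$, let $\Delta_i(\theta)$ be the time interval occupied by phase $i$. Let $Q_\theta$ be the law with density $g_i$ on $\Delta_i(\theta)$ and $f_0$ elsewhere, and let $\Gamma_\theta=dQ_\theta/d\mathbb P_\infty$. We first show that, for some $\theta$,
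$$Q_\theta(\tau<v+|\mathbf n'|\mid\tau\ge v)=o(1).\tag{13}$$

*Step 1: truncation.* Let $A_\theta$ be the event that, for every $i$ and every interval $\Delta\subseteq\Delta_i(\theta)$,
$$\sum_{k\in\Delta}\log\frac{g_i(X_k)}{f_0(X_k)}\le|\Delta|U_i(s_i)+\ell^{2/3}.$$
Under $Q_\theta$ the summands have total variance $O(\ell)$. Kolmogorov's inequality gives $Q_\theta(A_\theta^c)=O(\ell^{-1/3})$. Moreover, $A_\theta$ is independent of $\{\tau\ge v\}$. Define
$$Y=\frac1{|\mathcal D|}\sum_\theta\Gamma_\theta\mathbb 1_{A_\theta}\mathbb 1_{\{v\le\tau<v+|\mathbf n'|\}}.$$
The weights $\mathbb P_\infty(\tau\ge v)/(|\mathcal D|\,\mathbb E_\infty\tau)$ sum to one. The corresponding average of the left side of (13) is at most $\mathbb E_\infty Y/\mathbb E_\infty\tau+o(1)$.

In $Y^2$, only pairs whose windows both contain $\tau$ contribute. Ordering each pair by its starting times, and using the independence of $\{\tau\ge v\}$ from the later samples, we obtain
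$$\mathbb E_\infty Y^2\le2\,\mathbb E_\infty\tau\cdot\sup_\theta\Sigma_\theta,\qquad\Sigma_\theta=\frac1{|\mathcal D|}\sum_{\tilde\theta:\ v\le\tilde v<v+|\mathbf n'|}\mathbb E_\infty\big[\Gamma_\theta\Gamma_{\tilde\theta}\mathbb 1_{A_\theta\cap A_{\tilde\theta}}\big].$$
Since $\mathbb E_\infty\tau\ge\gamma$, the Cauchy–Schwarz inequality reduces (13) to the uniform bound $\Sigma_\theta=o(\gamma)$.

*Step 2: one pair.* Call phases $i,j$ *comparable* if $1/\ell\le n_i/n_j\le\ell$. Let $S(\tilde\theta)$ be the set, possibly empty, of those $i$ for which $\Delta_i(\tilde\theta)$ meets $\Delta_j(\theta)$ for some $j$ comparable to $i$.

On each of the at most $L^2$ intervals $\Delta_i(\tilde\theta)\cap\Delta_j(\theta)$, the product $\Gamma_\theta\Gamma_{\tilde\theta}$ contains two likelihood ratios. Bound one of them by the truncation, as follows.

- If $i,j$ are comparable, bound the one from $\tilde\theta$.
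- Otherwise, bound the one from the longer phase, say $k\in\{i,j\}$. The overlap has length at most $2n_k/\ell$, and $n_kI_k\le K\ell$, so this ratio is at most $\exp(2K+\ell^{2/3})$.

What remains has at most one likelihood ratio per sample, and so has mean one. Therefore
$$\mathbb E_\infty\big[\Gamma_\theta\Gamma_{\tilde\theta}\mathbb 1_{A_\theta\cap A_{\tilde\theta}}\big]\le\exp\Big(\sum_{i\in S(\tilde\theta)}n_iU_i(s_i)+O(\ell^{2/3})\Big).\tag{14}$$

*Step 3: counting pairs.* Suppose that $S(\tilde\theta)=S=\{i_1<\dots<i_p\}$. For each $i\in S$, the starting time $\tilde v_i$ of $\Delta_i(\tilde\theta)$ lies in a set of at most $4L\ell n_i$ integers determined by $\theta$.

Parametrize $\tilde\theta$ by $\tilde v_{i_1}$ and its durations $\tilde{\mathbf n}$, and regard $\tilde{\mathbf n}$ as uniform on $\mathcal D$. Its coordinates are independent, and the $j$-th takes at least $n_j/\ell$ values. Hence the increments
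$$\tilde v_{i_r}-\tilde v_{i_{r-1}}=\sum_{i_{r-1}\le j<i_r}\tilde n_j$$
are independent, with atoms at most $\ell/\max_{i_{r-1}\le j<i_r}n_j$. Given the preceding starting times, the condition on $\tilde v_{i_r}$ has probability at most
$$\min\Big\{1,\frac{4L\ell^2n_{i_r}}{\max_{i_{r-1}\le j<i_r}n_j}\Big\}\le\frac{4L\ell^2n_{i_r}}{\max_{i_{r-1}\le j\le i_r}n_j}.$$
Multiplying these bounds and summing over $\tilde v_{i_1}$ gives
$$\frac{\#\{\tilde\theta:S(\tilde\theta)=S\}}{|\mathcal D|}\le(4L\ell^2)^L\,\gamma e^{-\Phi(S)}.\tag{15}$$
The terms of $\Sigma_\theta$ with $S(\tilde\theta)=\emptyset$ have normalized count at most $2|\mathbf n|$. By (12), (14) and (15),
$$\Sigma_\theta\le e^{O(\ell^{2/3})}\big(\gamma^{1-\epsilon}+\gamma^{1-1/K}\big)=o(\gamma).$$
This proves (13). Taking all $s_i=1$ proves the second statement of the theorem.

*Step 4: change of measure.* By Lemma 3(a), we can choose $s$ satisfying (12) with $\sum n_iV_i(s_i)\le\mathcal E(\mathbf n)+O(\sqrt\epsilon\,\ell)$. Take $\theta$ from (13). Consider the log-likelihood ratio of $Q_\theta$ to $\mathbb P_v^{\mathbf n'}$ up to time $v+|\mathbf n'|-1$. Under $Q_\theta$, it is independent of $\mathcal F_{v-1}$, with mean $\sum n_iV_i(s_i)+O(1)$ and variance $O(\ell)$. Chebyshev's inequality and (13) give
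$$\mathbb P_v^{\mathbf n'}(\tau\ge v+|\mathbf n'|\mid\tau\ge v)\ge(1-o(1))\exp\Big(-\sum_in_iV_i(s_i)-\ell^{2/3}\Big).$$
Since $\epsilon$ is arbitrary, the first statement follows.

For known durations, take $\mathcal D=\{\mathbf n\}$. The condition on the shortest phase in $S$ leaves at most $4L\ell\min_{i\in S}n_i$ values of $\tilde v$. Thus (15) holds with $\Phi^\circ$, and the other steps are unchanged. ∎

### E Proof of Theorem 4

Fix $v$. Let $\Delta_i$ be the interval of phase $i$ in the prefix, and let $k=v+|\mathbf n|-1$. Put $e_i=\lceil n_i/\ell\rceil$ and $m_i=n_i-e_i+1\ge(1-1/\ell)n_i$.

*Step 1: a lower bound on $R_k$.* Fix $S$ and grid values $s_i$. For each $i\in S$, delete between $0$ and $e_i-1$ samples from each end of $\Delta_i$. Use the remaining interval, which is nonempty, as a segment with density $f_{i,s_i}$. Fill each nonempty gap between these segments, and the gap from the last one to $k$, by one segment with density $f_0$. This gives $\prod_{i\in S}e_i^2$ histories.

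It remains to choose $\rho$ in each segment. If a segment has length at most $Lt$, where $1\le t\le\gamma$, choose $\rho\in(1/(4t),1/(2t)]$. Its weight is then at least $2^{-L}/(4Nt)$, or $2^{-L}/N$ if it is the last segment. We use:

- $t=n_i$ for the segment in phase $i$;
- $t=\max_{i_{r-1}\le j\le i_r}n_j$ for the gap before phase $i_r$;
- $t=|\mathbf n|$ for the final gap.

By (5), the number of these histories times their smallest weight is at least $\ell^{-O(1)}\gamma e^{-\Phi(S)}$.

For $j\in\Delta_i$, let $w_j\in[0,1]$ be the fraction of the $e_i^2$ intervals that contain $j$. These numbers sum to $m_i$. Put $Y_i=\sum_{j\in\Delta_i}w_jZ_i(X_j)$. By Jensen's inequality, for all $S$ and all grid values,
$$\log R_k\ge\ell-\Phi(S)-O(\log\ell)+\sum_{i\in S}\big(s_iY_i-m_i\psi_i(s_i)\big).\tag{16}$$

*Step 2: the probability of a miss.* Let $\hat s_i$ be the largest positive grid point $s$ with $Y_i\ge m_i\psi_i'(s)$, or zero if there is none. Then
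$$\hat s_iY_i-m_i\psi_i(\hat s_i)\ge m_iU_i(\hat s_i)=n_iU_i(\hat s_i)-O(1).$$
A miss implies $R_k<\gamma$. By (16), it therefore implies
$$\sum_{i\in S}n_iU_i(\hat s_i)\le\Phi(S)+O(\log\ell)\quad\text{for all }S.\tag{17}$$

For $w\in[0,1]$, convexity gives
$$\log\mathbb E_{f_i}e^{-(1-s)wZ_i}=\psi_i(ws+1-w)\le w\psi_i(s).$$
The Chernoff bound then yields $\mathbb P_v^{\mathbf n}(Y_i<m_i\psi_i'(s))\le e^{-m_iV_i(s)}$. If $\hat s_i=s<1$, this event occurs at the grid point $s+1/q$. Since $V_i$ is $KI_i$-Lipschitz,
$$\mathbb P_v^{\mathbf n}(\hat s_i=s)\le e^{-n_iV_i(s)+O(1)}.$$
This also holds for $s=1$, because $V_i(1)=0$.

The variables $\hat s_i$ are independent of each other and of $\mathcal F_{v-1}$. Summing over the at most $(q+1)^L$ grid vectors that satisfy (17), and applying Lemma 3(a), proves the bound for $\bar\tau$.

*Step 3: known durations.* A *template* is a deterministic sequence of densities $g=(g_1,g_2,\dots)$. For each given prefix and each grid vector $s$, take the template equal to $f_{i,s_i}$ on the first $m_i$ positions of phase $i$ and to $f_0$ elsewhere. Add the constant template $f_L$. Let $R_k^\circ$ be the average, over these $\ell^{O(1)}$ templates, of
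$$\sum_{j\le k}\ \prod_{t=j}^k\frac{g_{t-j+1}(X_t)}{f_0(X_t)},$$
and let $\tau^\circ=\inf\{k:R_k^\circ\ge\gamma\}$. As in Proposition 1, $\tau^\circ\in\mathcal C_\gamma$.

Given $S$, set $s_i=0$ outside $S$, and keep the starting times $v,\dots,v+e_S-1$, where
$$e_S=\min_{i\in S}e_i\ge\gamma e^{-\Phi^\circ(S)}/\ell.$$
For $i\in S$, the shifted blocks stay inside $\Delta_i$. Jensen's inequality gives (16) with $\Phi^\circ$, and with weights in $[0,1]$ that again sum to $m_i$ in phase $i$. These weights depend on $S$ only through $e_S$, so each phase has at most $L$ systems of weights. Define $Y_i$ as the minimum of the corresponding sums. The Chernoff bound gains a factor $L$, and Step 2 applies. ∎

### F Proof of Theorem 5

After enlarging $K$, all prefixes below are admissible. Write $\mathbf d_{<j}=(d_1,\dots,d_{j-1})$. By the definition of $h$, we have $\sum_{i\in S}c_i<\kappa(S)$ whenever $\max S<h$. Since $\kappa$ is positive and monotone, $x_h>0$.

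*Lower bounds.* If $\mathbf n$ is a prefix of $\mathbf d$, then each $\mathbf n'\in\mathcal D(\mathbf n)$ is a prefix of some $\mathbf d'\in\mathcal D(\mathbf d)$. By Markov's inequality,
$$\max_{\mathbf d'\in\mathcal D(\mathbf d)}J_{\rm P}^{\mathbf d'}(\tau)\ge|\mathbf n|\max_{\mathbf n'\in\mathcal D(\mathbf n)}M_{\rm P}(\tau;\mathbf n').\tag{18}$$

For (i), take $\mathbf n=(\mathbf d_{<j},\lceil d_j/\ell\rceil)$. Appending $j$ to a set does not reduce its cost. A feasible point for $\mathbf d_{<j}$ therefore remains feasible with $s_j=0$, and $\mathcal E(\mathbf n)\le\mathcal E(\mathbf d_{<j})+O(1)$. Now apply (18) and Theorem 3.

For (ii), take $\mathbf n=(\mathbf d_{<h},\lceil(x_h-\epsilon)\ell/I_h\rceil)$. The information in every set falls short of its cost by a fixed multiple of $\ell$. Theorem 3 and (18) give $J^*\ge(1-o(1))|\mathbf n|$. Let $\epsilon\to0$.

*Upper bounds.* Consider a block of $3d_L$ samples in the persistent phase. By Chebyshev's inequality, its likelihood ratio exceeds $\gamma^2$ with probability at least $1/2$. The history consisting of this block alone, with a suitable $\rho$, has weight $\ell^{-O(1)}$, so this event forces an alarm. Hence, from any time in the persistent phase and for any past, the mean remaining delay is at most $6d_L$.

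Let $\mathbf d'\in\mathcal D(\mathbf d)$. Summing the tail probabilities of the delay phase by phase gives
$$J_{\rm L}^{\mathbf d'}(\bar\tau)\le6\sum_{j=1}^Ld_j\,M_{\rm L}(\bar\tau;\mathbf d'_{<j}),$$
where the factor for the empty prefix is one. Lemma 3(a) gives $\mathcal E(\mathbf d'_{<j})=\mathcal E(\mathbf d_{<j})+o(\ell)$. Part (i) now follows from Theorem 4.

For (ii), take $0<\epsilon<c_h-x_h$ and $\mathbf n=(\mathbf d'_{<h},\lceil(x_h+\epsilon)\ell/I_h\rceil)$. The same summation gives
$$J_{\rm L}^{\mathbf d'}(\bar\tau)\le|\mathbf n|+6d_hM_{\rm L}(\bar\tau;\mathbf n)+6\sum_{j>h}d_jM_{\rm L}(\bar\tau;\mathbf d'_{<j}).$$
We have $d_h=O(n^*)$, and $M_{\rm L}(\bar\tau;\mathbf n)\to0$ by Theorem 4 and Lemma 3(b). The last sum is $o(n^*)$ by hypothesis. Let $\epsilon\to0$.

Next, if $x_h<c_h$, then Lemma 3(b) bounds $\mathcal E(\mathbf d_{<j})/\ell$ away from zero for $j>h$. Since $\log n^*/\ell\to\max_{i\le h}\alpha_i$, the last sentence of (ii) follows.

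For $J^\circ$, use the versions of Theorems 3 and 4 for known durations, with $\tau^\circ$ built from the prefixes above. Its constant template $f_L$ gives the bound in the persistent phase. ∎

### G Proof of Corollary 2

Convexity gives $\psi_i(1/2)\ge-I_i/2$. By (4), $\psi_i(1-1/K)\le-I_i/(2K)$, so convexity and $\psi_i(0)=0$ give $\psi_i(1/2)\le-I_i/(4K)$. Thus $H_i=1-e^{\psi_i(1/2)}$ is of the same order as $I_i$, and $a_i/\ell\to1-\alpha_i$.

Put $y_1=1-\alpha_1$ and $y_i=(\alpha_{i-1}-\alpha_i)^+$ for $i\ge2$. Then
$$B(\gamma)/\ell\to\sum_iy_i=\kappa(\{1,\dots,L\}),$$
and Theorem 1 gives the upper bound.

For the lower bound, a term-by-term comparison shows that $\sum_{i\in S}y_i\le\kappa(S)$ for every $S$. Fix $0<\epsilon<1/2$ and let
$$n_i=\big\lceil\big((1-\epsilon)y_i\ell+1\big)/I_i\big\rceil,\qquad1\le i\le L.$$
By Theorem 3, every rule in $\mathcal C_\gamma$ misses some $\mathbf n'\in\mathcal D(\mathbf n)$ with probability tending to one.

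At the end of such a prefix, $\widehat W$ is at least the true log-likelihood ratio. This has mean $(1-\epsilon)\ell\sum_iy_i+O(1)$ and variance $O(\ell)$, and it is independent of the pre-change samples. A D-CuSum rule with $b\le(1-2\epsilon)\ell\sum_iy_i$ therefore misses the prefix with probability tending to zero, and so cannot belong to $\mathcal C_\gamma$. ∎

## References

[1] S. Zou, G. Fellouris and V. V. Veeravalli, "Quickest change detection under transient dynamics: Theory and asymptotic analysis," arXiv:1711.02186, 2017.

[2] G. Rovatsos, X. Jiang, A. D. Domínguez-García and V. V. Veeravalli, "Statistical power system line outage detection under transient dynamics," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] G. Rovatsos, S. Zou and V. V. Veeravalli, "Quickest change detection under transient dynamics," *Proc. IEEE ICASSP*, 2017.

[4] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

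[5] M. Baron and S. V. Malov, "Practical properties of the CUSUM process," arXiv:2502.09185, 2025.

[6] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[7] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] A. Huang, J. Lee and Y. Xie, "A predictive framework for non-stationary change-point detection," arXiv:2612.45359.

[10] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

[11] H. P. Chan and G. Walther, "Detection with the scan and the average likelihood ratio," *Statist. Sinica*, vol. 23, 2013.

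[12] J. Kou and G. Walther, "Large-scale inference with block structure," arXiv:1907.00085, 2019.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, 2003.

[14] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[15] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[16] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.
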